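# A Kalman Criterion for Distributional Observability of Nonlinear Systems on the Torus under Generic Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of process noise on observability is understood for linear systems, but few verifiable criteria exist for nonlinear ones. We give one for systems on the $n$-torus with additive, nondegenerate Brownian noise. The drift is any $C^1$ vector field, and the sensor is any $C^1$ map with at least one nonconstant analytic component. For almost every noise covariance and sampling period, two initial distributions produce the same output law on every horizon if and only if they agree modulo an explicit group of translations and point reflections. The continuous part of this group is given by Kalman's rank condition, with the Jacobians evaluated at independent points. For such parameters, nominal observability implies distributional observability, and distinguishing all states suffices to distinguish all distributions. If the group contains no reflection, the maximum mean discrepancy over a fixed finite horizon is comparable to the distance between classes of states. An explicit example shows that an exceptional covariance can destroy observability.

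## I. Introduction

A stochastic system is distributionally observable when the law of its output determines the law of its initial state. Massiani et al. [1] test the underlying notion of distinguishability from data. They also prove that, for linear systems, noise preserves the classes of indistinguishability, that observability of states and of distributions coincide, and that Kalman's criterion decides both. For nonlinear systems, their experiments show that process noise changes the classes, and they expect any comparison with the nominal system to need strong assumptions.

This leaves the basic question of what the classes of a noisy nonlinear system are. The difficult case is a partial state measurement. The hidden coordinates then reach the output only through its drift, while being driven by the measured coordinates and by noise of their own.

Our main result determines the classes for almost every additive Brownian noise on the torus, which is the state space of phase oscillator networks and other angular models. The drift is $C^1$ and otherwise arbitrary, and one component of the $C^1$ sensor is analytic and nonconstant. Only the covariance and the sampling period are generic. The classes turn out to be the orbits of a group of maps $x\mapsto\pm x+w$. In particular, the unobservable directions form a single linear subspace, and each noisy class lies inside a nominal class.

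The proof passes through *large* noise, although its conclusion includes arbitrarily small intensities. We first prove a zero–one law in the intensity, using the maximum principle for a partial trace of the resolvent. We then compute the limit of the observable functions as the intensity grows. This reduces the problem to connectivity in a lattice of Fourier modes.

### A. Related Work

*1) Stochastic observability.* Van Handel [2] defines observability through output laws and relates it to filter stability. He notes that it is hard to verify beyond linear systems, finite state spaces and invertible sensors, and asks for explicit criteria [2, Remark 1.3]. Kim and Mehta [3] characterize it by the density of the smallest function space that contains the constants and is invariant under the generator and the sensor. We compute the closure of this space. Powel and Morgansen [4] show in simulation that process noise can reveal nominally unobservable states. To our knowledge, no earlier result classifies indistinguishable distributions for arbitrary nonlinear drifts and partial measurements.

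*2) Rank conditions and symmetry.* The rank condition of Hermann and Krener [5] concerns deterministic systems and is local. Our subspace is instead the unobservable subspace of the switched linear system formed by all the Jacobians; see [6] for such subspaces. Symmetries are a known obstruction to deterministic observability [7], [8]. In our setting, they are the only one.

*3) Methods.* Analytic perturbation is a standard route to generic controllability of self-adjoint systems [9]. Our generators are not self-adjoint, and we replace the continuation of eigenvalue branches by an argument based on Vesentini's theorem [10]. The use of the output's quadratic variation as an additional sensor goes back at least to [11].

### B. Notations

Let $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$ and $e_k(x)=e^{ik\cdot x}$ for $k\in\mathbb Z^n$. The Fourier coefficients of $g$ are $\hat g(k)$. The dot product is bilinear, also on $\mathbb C^n$. For a set $S$, we write $u\cdot S\ne0$ if $u\cdot p\neq0$ for some $p\in S$. Root vectors are generalized eigenvectors.

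## II. Distinguishability

We first fix the model (Section II-A) and define its symmetry group (Section II-B). We then state the classification (Section II-C).

### A. Distributional Distinguishability

Consider the sampled system
$$
dX_t=f(X_t)\,dt+\Sigma^{1/2}dB_t,\qquad Y_j=h(X_{j\delta})+\xi_j, \tag{1}
$$
with state in $\mathbb T^n$, covariance $\Sigma\succ0$ and sampling period $\delta>0$. The initial state $X_0\sim\mu$, the standard Brownian motion $B$ and the sequence $\xi$ are independent. The law of $\xi$ is fixed but arbitrary. The *nominal system* is $\dot x=f(x)$, $y=h(x)$, observed in continuous time.

**Assumption 1.** The maps $f:\mathbb T^n\to\mathbb R^n$ and $h:\mathbb T^n\to\mathbb R^{n_y}$ are $C^1$. The component $h_1$ is real-analytic and nonconstant.

Let $\mathbb P_\mu^T$ be the law of $(Y_0,\dots,Y_T)$. We identify states with Dirac distributions.

**Definition 1** (after [1], [2]). Two initial distributions $\mu_a,\mu_b$ are *indistinguishable* if $\mathbb P^T_{\mu_a}=\mathbb P^T_{\mu_b}$ for every $T$. The system is *distributionally observable* if this implies $\mu_a=\mu_b$.

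The horizon may thus depend on the pair. Section IV gives a uniform horizon for states in the absence of reflection symmetry.

### B. The Symmetry Group

Define
$$
\mathcal N=\bigcap_{j=0}^{n-1}\ \bigcap_{x_0,\dots,x_j\in\mathbb T^n}\ker\big[Dh(x_0)Df(x_1)\cdots Df(x_j)\big]. \tag{2}
$$
As in linear theory, this is the largest subspace that is annihilated by every $Dh(x)$ and invariant under every $Df(x)$.

**Definition 2.** The *symmetry group* $G$ consists of the maps $g(x)=sx+w$, with $s\in\{1,-1\}$ and $w\in\mathbb T^n$, such that
$$
h(g(x))=h(x),\qquad f(g(x))-sf(x)\in\mathcal N\qquad\text{for all }x.
$$
Its subgroup of translations is denoted by $K$.

The group $G$ is compact and does not involve the noise. It has a convenient Fourier description. Call a subgroup $\Lambda'\subset\mathbb Z^n$ *saturated* if it contains every $l$ such that $\hat h(l)\ne0$ or $\hat f(l)\cdot\Lambda'\neq0$. Let $\Lambda$ be the smallest saturated subgroup.

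**Lemma 1.** Let Assumption 1 hold.

1. The group $\Lambda$ is generated by the $l$ with $\hat h(l)\ne0$ or $\hat f(l)\cdot\Lambda\ne0$. Moreover, $\mathcal N=\Lambda^\perp$ and $K=\{w:e_l(w)=1\text{ for all }l\in\Lambda\}$.
2. For $g\in G$, the states $x$ and $g(x)$ are indistinguishable for every $(\Sigma,\delta)$, and also for the nominal system.

*Proof.* The listed frequencies generate a saturated subgroup of $\Lambda$, hence $\Lambda$ itself.

A subspace $U$ is annihilated by all $Dh(x)$ exactly when the frequencies of $h$ lie in $U^\perp$. It is invariant under all $Df(x)$ exactly when the frequencies of $p\cdot f$ lie in $U^\perp$ for each $p\in U^\perp$. Thus $\Lambda^\perp\subset\mathcal N$. Also, $\mathcal N^\perp\cap\mathbb Z^n$ is saturated, which gives the reverse inclusion. Translation by $w$ therefore belongs to $G$ exactly when $e_l(w)=1$ for the listed generators.

The Lie algebra of $K$ is $\mathcal N$, so both $f$ and $h$ descend to $\mathbb T^n/K$. On this quotient, $g$ is either the identity or a reflection that preserves the sensor and the vector field. Since $-B$ is a Brownian motion, the second claim follows from uniqueness of solutions. ∎

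### C. Noise and Distinguishability

Fix $\lambda\in\mathbb Z^n\setminus\{0\}$ with $\hat h_1(\lambda)\neq0$, and shift the origin so that $\hat h_1(\lambda)$ is real. Let $\mathbb F\subset\mathbb C$ be the field generated by $i$ and the components of all $\hat f(l)$. It is countable and stable under conjugation.

We call a matrix $Q\succ0$ *generic* if its entries $Q_{ij}$, $i\le j$, are algebraically independent over $\mathbb F$. Almost every $Q$ is generic. For such $Q$,
$$
u^\top Qv\neq0\qquad\text{for all nonzero }u,v\in\mathbb F^n. \tag{3}
$$

**Theorem 1.** Let Assumption 1 hold, let $Q$ be generic, and set $\Sigma=\varepsilon Q$. For all $\varepsilon>0$ outside a countable set, and all $\delta>0$ outside a countable set depending on $\varepsilon$, the following holds:

> Two initial distributions of (1) are indistinguishable if and only if they have the same image in $\mathbb T^n/G$.

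In particular, this holds for Lebesgue-almost every $(\Sigma,\delta)$.

The exceptional sets do not depend on the initial distributions or on the measurement noise. We prove the theorem in Section III. It yields a nonlinear counterpart of [1, Theorem 2].

**Corollary 1.** Under Assumption 1, the following hold for almost every $(\Sigma,\delta)$.

1. The class of indistinguishability of a state $x$ is its orbit $Gx$. It is finite if and only if $\mathcal N=\{0\}$.
2. Distributional observability, distinguishability of all distinct states, and $G=\{\mathrm{id}\}$ are equivalent.
3. Nominally distinguishable states remain distinguishable. If the nominal system is observable, then (1) is distributionally observable.

*Proof.* The first two claims follow from Theorem 1 and Lemma 1.1. By Lemma 1.2, each orbit lies in a nominal class, which gives the third. ∎

## III. Determining the Observable Functions

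Throughout this section, Assumption 1 holds and $Q$ is generic. Section III-A reduces the problem to the limit of large noise. Sections III-B to III-D compute this limit, and Section III-E treats the sampling.

Let $\mathcal H$ be the space of $G$-invariant functions in $L^2(\mathbb T^n;\mathbb C)$. For $\kappa\in\mathbb C$, define
$$
A_\kappa=A_0+\kappa F,\qquad A_0=\tfrac12\nabla\cdot Q\nabla,\qquad F=f\cdot\nabla,
$$
on $H^2\cap\mathcal H$. These operators take values in $\mathcal H$, because gradients of $G$-invariant functions are orthogonal to $\mathcal N$. The generator of (1) is $\varepsilon A_{1/\varepsilon}$.

We use the perturbation theory of isolated eigenvalues [12], Weyl's singular value inequality and Lidskii's trace formula [13], and the following two theorems.

- *Keldysh* [13, Ch. V, Thm. 8.1]. Let $R$ be injective, self-adjoint and in a Schatten class of finite exponent. Let $S$ be compact, with $I+S$ invertible. Then the root vectors of $R(I+S)$ span a dense subspace.
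- *Vesentini* [10]. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

### A. A Zero–One Law

Fix a disc $|\kappa|<\rho$ and a constant $C$ with $\|Fg\|^2\le C^2\langle-A_0g,g\rangle$. Choose $\zeta>0$ so large that $C\rho/(2\sqrt\zeta)\le\sin(\pi/4n)$. With $R_0=(\zeta-A_0)^{-1}$, we have $\|FR_0\|\le C/(2\sqrt\zeta)$. Hence
$$
R_\kappa=(\zeta-A_\kappa)^{-1}=R_0(I-\kappa FR_0)^{-1}
$$
is compact and holomorphic on the disc. By Keldysh's theorem, the root vectors of $A_\kappa$ span a dense subspace of $\mathcal H$.

A *word* is a function obtained from the constant $1$ by finitely many applications of $R_\kappa$ and multiplications by components of $h$. Let $M_\kappa$ be the closed span of the words. The compact operator $R_\kappa$ has connected resolvent set, so $M_\kappa$ is invariant under all resolvents and Riesz projections of $A_\kappa$. In particular, it does not depend on $\zeta$. Also, $M_\kappa\cap H^2$ is dense in $M_\kappa$ and is mapped into $M_\kappa$ by $A_\kappa$.

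The space $M_\kappa$ can shrink at special parameters. For instance, $M_0$ does not involve the dynamics induced by $f$. We therefore work with its limits.

Let $\sigma$ be a finite set of eigenvalues of $A_{\kappa_0}$. Its Riesz projection extends to a holomorphic finite-rank projection $\Pi_\sigma(\kappa)$ near $\kappa_0$. The space $\Pi_\sigma(\kappa)M_\kappa$ is spanned by the projections of the words, which are holomorphic in $\kappa$. Take a largest family of them whose exterior product is not identically zero, and divide this product by the highest possible power of $\kappa-\kappa_0$. This defines a holomorphic vector bundle $V_\sigma(\kappa)$ near $\kappa_0$ such that
$$
V_\sigma(\kappa)=\Pi_\sigma(\kappa)M_\kappa\qquad\text{for }\kappa\ne\kappa_0\text{ near }\kappa_0. \tag{4}
$$
By continuity, all its fibers are invariant under $A_\kappa$.

For an eigenvalue $\nu$ of $A_{\kappa_0}$, let $m(\nu,\kappa_0)$ be the rank of $V_{\{\nu\}}$. It is at most the algebraic multiplicity of $\nu$. Splitting (4) into spectral subspaces shows that, for $\kappa$ near $\kappa_0$, each eigenvalue $\nu$ issuing from $\sigma$ has multiplicity $m(\nu,\kappa)$ on $V_\sigma(\kappa)$.

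**Proposition 1.** Suppose that $m(\nu,0)$ is the full multiplicity of every eigenvalue $\nu$ of $A_0$. Then $M_\kappa=\mathcal H$ for all but countably many $\kappa\in\mathbb C$.

We cannot simply follow each eigenvalue back to $\kappa=0$, since a branch of a non-self-adjoint family might escape to infinity. Instead, we sum over all branches.

*Proof.* It suffices to work in the fixed disc. Pairing the eigenvalue equation with a unit eigenvector gives $\nu=-s^2+w$, with $s\geq0$ and $|w|\le C\rho s$. Our choice of $\zeta$ then yields $|\arg(\zeta-\nu)|\le\pi/4n$, so
$$
\operatorname{Re}(\zeta-\nu)^{-n}>0. \tag{5}
$$
The $j$th singular value of $R_\kappa$ is $O(j^{-2/n})$, uniformly on the disc. Thus $R_\kappa^n$ is holomorphic in trace norm. By Weyl's inequality, its $j$th largest eigenvalue in modulus is uniformly $O(j^{-2})$. Define
$$
\Psi(\kappa)=\sum_\nu m(\nu,\kappa)\operatorname{Re}(\zeta-\nu)^{-n}.
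$$

We claim that $\Psi$ is subharmonic. List the numbers $\operatorname{Re}(\zeta-\nu)^{-n}$, each repeated $m(\nu,\kappa)$ times. Let $\Psi_N$ be the sum of the $N$ largest, or of all of them if there are fewer. Then $\Psi_N\to\Psi$ uniformly, so it suffices to treat $\Psi_N$.

Near $\kappa_0$, let $\Psi_N^\sigma$ be the analogous sum for the bundle $V_\sigma$. It is the logarithm of the spectral radius of an exterior power of $\exp(R_\kappa^n|_{V_\sigma(\kappa)})$. Hence it is continuous and subharmonic. Given $\eta>0$, upper semicontinuity of the spectrum lets us choose $\sigma$ such that all remaining numbers are below $\eta$ near $\kappa_0$. There,
$$
0\le\Psi_N-\Psi_N^\sigma\le N\eta,
$$
so $\Psi_N$ is continuous. For $\sigma$ large enough, we also have $\Psi_N(\kappa_0)=\Psi_N^\sigma(\kappa_0)$. Thus $\Psi_N$ satisfies the sub-mean inequality on all small circles around $\kappa_0$, which proves the claim.

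By Lidskii's formula and (5), the subharmonic function $\Psi-\operatorname{Re}\operatorname{tr}R_\kappa^n$ is nonpositive. It vanishes at $0$ by assumption, hence everywhere by the maximum principle. Using (5) again, $m(\nu,\kappa)$ is the full multiplicity for all $\nu$ and $\kappa$.

Finally, by (4), each pair $(\nu_0,\kappa_0)$ with $\nu_0$ an eigenvalue of $A_{\kappa_0}$ has a neighborhood in which $\dim\Pi_{\{\nu\}}(\kappa)M_\kappa=m(\nu,\kappa)$ whenever $\kappa\ne\kappa_0$. Countably many of these neighborhoods cover all such pairs. Outside countably many $\kappa$, the space $M_\kappa$ therefore contains every root vector, and so equals $\mathcal H$. ∎

### B. Extracting One Harmonic from the Sensor

Let $c(x)=2\cos(\lambda\cdot x)$. The next lemma is our only use of the analyticity of $h_1$.

**Lemma 2.** For every $\kappa$, we have $cM_\kappa\subset M_\kappa$.

*Proof.* Set $\Gamma(a,b)=\nabla a^\top Q\nabla b$. If multiplications by smooth functions $a,b$ preserve $M_\kappa$, so does multiplication by $\Gamma(a,b)=[[A_\kappa,a],b]$. Let $\mathfrak A$ be the smallest real algebra that contains $1$ and $h_1$ and is closed under $\Gamma$. Its elements are analytic and preserve $M_\kappa$.

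For $a,b\in\mathfrak A$, set $\Phi_t^a(x)=x+tQ\nabla a(x)$. We first show that all Taylor coefficients of $b\circ\Phi^a_t$ at $t=0$ belong to $\mathfrak A$. Let $a_t$ be the short-time smooth solution of
$$
\partial_ta_t+\tfrac12\Gamma(a_t,a_t)=0,\qquad a_0=a.
$$
Its time derivatives at $0$ belong to $\mathfrak A$, and its characteristics are the curves $t\mapsto\Phi^a_t(x)$. Hence
$$
\partial_t^j(b\circ\Phi^a_t)\big|_{t=0}=\big(\partial_t+\Gamma(a_t,\cdot)\big)^jb\,\big|_{t=0}\in\mathfrak A. \tag{6}
$$

Let $\Omega$ be the set of $x$ with $l^\top Q\nabla h_1(x)\ne0$ for all $l\in\mathbb Z^n\setminus\{0\}$. By (3), each of these analytic functions has a nonzero Fourier coefficient at $\lambda$. Thus $\Omega$ has full measure.

Take $x,x'\in\Omega$ that are not separated by $\mathfrak A$. We show that $c(x)=c(x')$. By (6) and analyticity in $t$,
$$
h_1\big(x+tQ\nabla a(x)\big)=h_1\big(x'+tQ\nabla a(x')\big)\qquad(a\in\mathfrak A,\ t\in\mathbb R). \tag{7}
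$$
Put $v=Q\nabla h_1(x)$ and $v'=Q\nabla h_1(x')$. The numbers $l\cdot v$, $l\in\mathbb Z^n$, are distinct, and so are the numbers $l\cdot v'$. Take $a=h_1$ in (7) and compare the coefficients of $e^{it\lambda\cdot v}$. We obtain a unique $\lambda'\in\mathbb Z^n$ with
$$
\lambda'\cdot v'=\lambda\cdot v,\qquad \hat h_1(\lambda')e_{\lambda'}(x')=\hat h_1(\lambda)e_\lambda(x). \tag{8}
$$

Next take $a=h_1+sb$, with $b\in\mathfrak A$. For all but countably many $s\in\mathbb R$, the same comparison gives $\lambda_s\in\mathbb Z^n$ with
$$
\lambda_s\cdot\big(v'+sQ\nabla b(x')\big)=\lambda\cdot\big(v+sQ\nabla b(x)\big).
$$
Some vector occurs as $\lambda_s$ for two values of $s$. Both sides are then equal as affine functions of $s$. This vector must be $\lambda'$, and
$$
\lambda^\top Q\nabla b(x)=\lambda'^\top Q\nabla b(x')\qquad(b\in\mathfrak A).
$$
Apply this identity to the Taylor coefficients of $h_1\circ\Phi_t^{h_1}$. By analyticity in $t$, we get $\alpha(t)+t\beta(t)=0$ on $\mathbb R$, where $\beta$ is almost periodic and
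$$
\alpha(t)=\lambda^\top Q\nabla h_1(x+tv)-\lambda'^\top Q\nabla h_1(x'+tv').
$$
Since $\alpha$ is bounded, $\beta$ tends to zero. Hence $\beta=0$ and $\alpha=0$. The coefficient of $e^{it\lambda\cdot v}$ in $\alpha$, together with (8), gives $\lambda^\top Q\lambda=\lambda'^\top Q\lambda'$. By (3), $\lambda'=\pm\lambda$. As $\hat h_1(\lambda)$ is real, (8) yields $c(x)=c(x')$.

By the Stone–Weierstrass theorem, $c$ is a uniform limit of elements of $\mathfrak A$ on each compact subset of $\Omega$. Truncating these elements at $\pm2$ gives functions that still preserve $M_\kappa$, by polynomial approximation. Thus $c$ is a bounded limit in measure of functions that preserve $M_\kappa$, and it preserves $M_\kappa$ too. ∎

### C. The Limit of Large Noise

By (3), the numbers $\nu_k=-\frac12k^\top Qk$ are distinct for distinct pairs $\pm k$. Let $\Pi_k$ be the orthogonal projection onto $E_k=\operatorname{span}(e_k,e_{-k})$. Let $V_k\subset E_k\cap\mathcal H$ be the fiber at $\kappa=0$ of the bundle associated with $\nu_k$, with $V_k=0$ if $E_k\cap\mathcal H=0$. To apply Proposition 1, we must prove
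$$
V_k=E_k\cap\mathcal H\qquad\text{for all }k. \tag{9}
$$

We repeatedly use the following consequence of (4).

> **(P)** If $u$ is holomorphic near $0$ with values in $\mathcal H$, and $u(\kappa)\in M_\kappa$ for small $\kappa\ne0$, then $\Pi_ju(0)\in V_j$ for every $j$.

Since all operators are real for real $\kappa$, each $V_k$ is stable under conjugation. Let $V$ be the space of real trigonometric polynomials in $\bigoplus V_k$. Extend each element $g$ of a real basis of $V_k$ to a holomorphic section $g(\kappa)$ of its bundle that is real for real $\kappa$. Extend this choice linearly to $V$, and set $Jg=g'(0)$.

Let $g\in V$. Applying (P) to $h_ig(\kappa)$ and, by Lemma 2, to $cg(\kappa)$ gives
$$
\Pi_j(h_ig)\in V_j,\qquad cg\in V. \tag{10}
$$
Applying it to $\big(c\,g(\kappa)-(cg)(\kappa)\big)/\kappa$ gives
$$
\Pi_j\big(cJg-J(cg)\big)\in V_j. \tag{11}
$$
If $g\in V\cap V_k$, then $(A_\kappa-\nu_k)g(\kappa)/\kappa$ is a section of the same bundle. Its value at $0$ is $Fg+(A_0-\nu_k)Jg$. Therefore
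$$
\Pi_kFg\in V_k,\qquad \Pi_jJg=\frac{\Pi_jFg}{\nu_k-\nu_j}\quad(j\ne\pm k). \tag{12}
$$

For $a\in\mathbb C$, write $[a]_k=ae_k+\bar ae_{-k}$. For $k\ne0$, let $U_k=\{a:[a]_k\in V\}$, a real subspace of $\mathbb C$. Since $c[a]_k=[a]_{k+\lambda}+[a]_{k-\lambda}$, (10) gives $U_k=U_{k+\lambda}$ whenever both indices are nonzero. We may thus define
$$
W_k=U_{k+N\lambda}\qquad\text{for all large positive integers }N.
$$
We have $1\in V$, hence $c\in V$ and $1\in W_0$.

For $l\ne0$, introduce the affine functions
$$
s_l(k)=\frac{l^\top Q(2k+l)}{2\,l^\top Q\lambda},\qquad z_l(k)=i\hat f(l)\cdot\big(k-s_l(k)\lambda\big). \tag{13}
$$
They satisfy $s_l(k+\lambda)=s_l(k)+1$ and $z_l(k+\lambda)=z_l(k)$. Also set $z_0(k)=i\hat f(0)\cdot k$.

**Lemma 3.** For all $k,l\in\mathbb Z^n$ and each component $h_i$,
$$
\hat h_i(l)\,W_k\subset W_{k+l},\qquad z_l(k)\,W_k\subset W_{k+l}.
$$

Thus the drift constrains the limit even though its coefficient $\kappa$ tends to zero.

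*Proof.* Fix $a\in W_k$ and a real-linear functional $\omega:\mathbb C\to\mathbb R$ that vanishes on $W_{k+l}$.

For $k'=k+N\lambda$, the coefficient of $e_{k'+l}$ in $h_i[a]_{k'}$ is $\hat h_i(l)a+\hat h_i(2k'+l)\bar a$. Letting $N\to\infty$ in (10) proves the first inclusion.

For any $k'$ and $j$, the coefficient of $e_j$ in $F[a]_{k'}$ is
$$
i\big(\hat f(j-k')\cdot k'\big)a-i\big(\hat f(j+k')\cdot k'\big)\bar a. \tag{14}
$$
Since $f$ is $C^1$, we have $\hat f(p)=o(1/|p|)$. The second term therefore tends to zero in each limit $N\to\infty$ below.

If $l=0$, (12) and (14) show that $\omega(z_0(k+N\lambda)a)\to0$. This expression is affine in $N$, so it vanishes identically. Taking $N=0$ proves the claim.

Now let $l\neq0$. For large $N,N'$, set
$$
\chi(N',N)=\omega\Big(\widehat{J[a]_{k+N\lambda}}\,(k+l+N'\lambda)\Big).
$$
Relation (11) is the discrete wave equation
$$
\chi(N'+1,N)+\chi(N'-1,N)=\chi(N',N+1)+\chi(N',N-1).
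$$
It says that $\chi(N'+1,N+1)-\chi(N',N)$ depends only on $N'+N$. Hence, for each fixed integer $d\ge0$,
$$
\chi(N+d,N-d)-\chi(N,N)\quad\text{is constant for large }N. \tag{15}
$$

Let $l_d=l+2d\lambda$, and suppose $l_d\ne0$. Take $k'=k+(N-d)\lambda$ and $j=k'+l_d$. Then
$$
\nu_{k'}-\nu_j=s_{l_d}(k')\,l_d^\top Q\lambda,\qquad
i\hat f(l_d)\cdot k'=z_{l_d}(k)+s_{l_d}(k')\,i\hat f(l_d)\cdot\lambda .
$$
For fixed $d$, we have $s_{l_d}(k')=N+O(1)$. Thus (12) and (14) give
$$
\chi(N+d,N-d)=\alpha_d+\frac{\beta_d}{N}+o(1/N),\qquad
\beta_d=\frac{\omega\big(z_{l_d}(k)a\big)}{l_d^\top Q\lambda},
$$
with $\alpha_d$ independent of $N$. By (15), $\beta_d=\beta_0$. As $d\to\infty$, we have $s_{l_d}(k)=O(d)$, while $l_d^\top Q\lambda$ grows linearly. Hence $\beta_d=O(|\hat f(l_d)|)\to0$. Therefore $\beta_0=0$, that is, $\omega(z_l(k)a)=0$. ∎

### D. Propagation through the Lattice

We now deduce (9) from Lemma 3. A *step* is a pair $(l,z)$, consisting of a displacement $l\ne0$ and a nonzero affine *weight* $z$ on $\operatorname{span}_{\mathbb R}\Lambda$, of one of three types:

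- a *sensor step*, where $z=\hat h_i(l)\ne0$;
- a *primary step*, where $\hat f(l)\cdot\lambda\ne0$ and $z=z_l$;
- a *secondary step*, where $\hat f(l)\cdot\lambda=0$, $\hat f(l)\cdot\Lambda\ne0$, and $z(k)=z_l(k)=i\hat f(l)\cdot k$.

The displacements generate $\Lambda$ by Lemma 1. Each step has a reverse of the same type, with displacement $-l$. A step is *open at* $k$ if $z(k)\ne0$. In that case, Lemma 3 gives $\dim W_k\le\dim W_{k+l}$.

**Lemma 4.** The real dimension of $W_k$ is the same for all $k\in\Lambda$.

*Proof.* Let $\Lambda'$ be the group of $l\in\Lambda$ such that $\dim W_{k+l}=\dim W_k$ for all $k\in\Lambda$. It suffices to show that $\Lambda'$ is saturated. Sensor steps are always open, so their displacements belong to $\Lambda'$.

Let $l$ be primary. We show that $k+l$ can be reached from any $k\in\Lambda$ by open steps. Suppose that $z_l(k)=0$. By (3) and (13),
$$
2\big(\hat f(l)\cdot k\big)\lambda=\big(\hat f(l)\cdot\lambda\big)(2k+l).
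$$
Thus a primary step can fail to be open only if its midpoint $k+l/2$ lies on $\mathbb R\lambda$. Taking the dot product with $\hat f(l)$ also gives $\hat f(l)\cdot l=0$, so $l\notin\mathbb R\lambda$.

The subgroup $\Lambda\cap(\mathbb Zl+\mathbb R\lambda)$ then misses $k$, and so is not saturated. Hence there is a step with displacement $l'\notin\mathbb Zl+\mathbb R\lambda$ that is a sensor step, a primary step, or a secondary step with $\hat f(l')\cdot l\neq0$. In each case, this step and its reverse are each open at all but at most one point of any progression $k_0+\mathbb Zl$. For large $N$, consider the route
$$
k\ \to\ k-Nl\ \to\ k-Nl+l'\ \to\ k+(N+1)l+l'\ \to\ k+(N+1)l\ \to\ k+l.
$$
The second and fourth legs are open steps $\pm l'$. The others consist of steps $\pm l$ whose midpoints avoid $\mathbb R\lambda$. Thus $k+l$ is reachable from $k$. The same applies to $-l$, so $l\in\Lambda'$.

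Finally, let $l$ be secondary, with $\hat f(l)\cdot p\ne0$ for some $p\in\Lambda'$. The step is open at $k$ or at $k+p$, so $\dim W_k\le\dim W_{k+l}$. The same holds for $-l$, and $l\in\Lambda'$. ∎

Since $1\in W_0$, the common dimension is one or two. The first case can only come from a symmetry.

**Lemma 5.** If every $W_k$, $k\in\Lambda$, is a line, then $G$ contains a point reflection.

*Proof.* By Lemma 3, the product of the weights along a closed route is real. Similarly, comparing the two orders of two steps $(l,z)$ and $(l',z')$ gives
$$
z(k)\,z'(k+l)\,\overline{z'(k)}\ \overline{z(k+l')}\in\mathbb R. \tag{16}
$$
These are polynomial identities in $k\in\Lambda$, so they hold on $\operatorname{span}_{\mathbb R}\Lambda$. Call a weight *straight* if it is a complex constant times a real affine function. Sensor weights are straight. We first show that all other weights are straight too.

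*Primary steps.* Suppose that $z=z_l$ is primary and not straight. Write
$$
z=b(\gamma-s_l),\qquad b=i\hat f(l)\cdot\lambda,\qquad \gamma(k)=\frac{\hat f(l)\cdot k}{\hat f(l)\cdot\lambda}.
$$
By (13), $z_{-l}(k+l)=-\overline{z(k)+b\gamma(l)}$. The closed route $l,-l$ shows that $z(k)\overline{b\gamma(l)}$ is always real. Hence $\gamma(l)=0$.

The function $\gamma$ is not real on $\Lambda$, so some step $(l',z')$ has $\gamma(l')\notin\mathbb R$. As $\gamma(\lambda)=1$ and $\gamma(l)=0$, the real vectors $\lambda,l,l'$ are linearly independent.

The linear part of a primary or secondary weight $z_p$ is
$$
\dot z_p(k)=\frac{i\,p^\top Q\big[(\hat f(p)\cdot k)\lambda-(\hat f(p)\cdot\lambda)k\big]}{p^\top Q\lambda}. \tag{17}
$$
With $q=l'-\gamma(l')\lambda$, it follows from (3) that $\dot z(l)$ and $\dot z(l')$ are nonzero, with ratio $l^\top Ql/l^\top Qq$.

The nonzero polynomial (16) has real coefficients, so it is divisible by $\overline{z(k)}$. This factor is not proportional to $z(k)$, because $z$ is not straight. It is not proportional to $\overline{z(k+l')}$, because $\dot z(l')\neq0$. Hence $z'$ is nonconstant, and $\dot z'$ is proportional to $\dot z$ or to its conjugate. Compare their values at $l$ and $l'$ using (17), replacing $q$ by $\bar q$ in the second case. This gives nonzero vectors $u,u'\in\mathbb F^n$ with
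$$
(l^\top Ql)(l'^\top Qu')=(l^\top Qq)(l'^\top Qu).
$$
By genericity, this is an identity of polynomials in the entries of $Q$. By unique factorization, the linear form $Q\mapsto l^\top Ql$ is proportional to one of the two factors on the right. Evaluating on rank-one matrices gives $q\in\mathbb Cl$ or $l'\in\mathbb Cl$. Both contradict the independence of $\lambda,l,l'$.

*Secondary steps.* Let $(l,z)$ be secondary, and suppose that $\hat f(l)\cdot l'\ne0$ for some straight step $(l',z')$. By (16), $z(k)\overline{z(k+l')}$ is real. Since $z(k+l')-z(k)$ is a nonzero constant, $z$ is straight. The displacements of the straight steps therefore generate a saturated subgroup, which must be $\Lambda$. So the argument applies to every secondary step.

*The reflection.* Each weight now has a phase in $\mathbb C^*/\mathbb R^*$. Any closed route can be started at a point of $\Lambda$ for which all its steps are open, so its phases multiply to the identity. The phases thus define a homomorphism $\Theta:\Lambda\to\mathbb C^*/\mathbb R^*$.

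For $l,k\in\Lambda$, we claim that
$$
\hat h_i(l)\in\Theta(l)\mathbb R,\qquad i\hat f(l)\cdot k\in\Theta(l)\mathbb R.
$$
This is immediate for sensor and secondary steps. For a primary step, evaluating (13) at $k=0$ gives $i\hat f(l)\cdot\lambda\in\Theta(l)\mathbb R$, and (13) then gives the claim for every $k$. For $l=0$, the number $\hat h_i(0)$ is real, and so is $z_0(k)$, since it preserves a line.

The character $\overline\Theta/\Theta$ of $\Lambda$ extends to $\mathbb Z^n$, so it equals $l\mapsto e_l(w)$ for some $w\in\mathbb T^n$. Comparing Fourier coefficients gives
$$
h(w-x)=h(x),\qquad k\cdot f(w-x)=-k\cdot f(x)\quad(k\in\Lambda).
$$
Since $\mathcal N=\Lambda^\perp$, the reflection $x\mapsto w-x$ belongs to $G$. ∎

We can now prove (9). For $k\notin\Lambda$, we have $E_k\cap\mathcal H=0$. For $k=0$, both sides consist of the constants. For $k\in\Lambda\setminus\{0\}$, at least one of $U_k=W_k$ and $U_{-k}=W_{-k}$ holds, so $\dim_{\mathbb C}V_k$ is the common dimension from Lemma 4. If it is two, then $V_k=E_k$. If it is one, the reflection from Lemma 5 forces $\dim(E_k\cap\mathcal H)\le1$. In both cases, (9) holds.

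### E. Sampling and Proof of Theorem 1

By (9) and Proposition 1, $M_{1/\varepsilon}=\mathcal H$ for all but countably many $\varepsilon$. Fix such an intensity. Let $P_t$ be the transition semigroup on $\mathcal H$, with generator $L=\varepsilon A_{1/\varepsilon}$. By standard parabolic regularity, it is analytic and compact, it maps $\mathcal H$ boundedly into $C^1$ for $t>0$, and $P_tg\to g$ in $C^1$ as $t\to0$ for smooth $g$.

Let $\mathcal O_\delta$ be the space of functions
$$
x\mapsto\mathbb E_x\,p\big(h(X_0),h(X_\delta),\dots,h(X_{T\delta})\big),
$$
where $T\in\mathbb N$ and $p$ is a polynomial. By the Markov property, it is spanned by the words in $P_\delta$ and the $h_i$, applied to $1$.

*Density in $\mathcal H$.* The resolvent is a Laplace transform of the semigroup. Hence the words in the $h_i$ and the $P_t$, with rational $t>0$, span a dense subspace of $\mathcal H$.

For each eigenvalue $\nu$ of $L$, choose finitely many such words whose Riesz projections form a basis of the root space. All times occurring in them are integer multiples of some $\delta_0$. Replace $\delta_0$ by $\delta$. The determinant of the projected words is analytic in $\delta>0$ and nonzero at $\delta_0$, so it has countably many zeros. Exclude these zeros for every $\nu$. Also exclude the countably many $\delta$ for which $e^{\delta\nu}=e^{\delta\nu'}$ for two distinct eigenvalues.

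For the remaining $\delta$, the Riesz projections of $L$ are Riesz projections of the compact operator $P_\delta$. They therefore preserve the closure of $\mathcal O_\delta$. This closure contains all root vectors, so it equals $\mathcal H$.

*Density in $C^1$.* Suppose that $\mathcal O_\delta$ is dense in $\mathcal H$. Its $C^1$-closure contains $P_\delta\mathcal H$, hence all root vectors, hence $P_t\mathcal H$ for every $t>0$. Letting $t\to0$, we conclude that
$$
\text{every smooth }G\text{-invariant function is a }C^1\text{-limit of elements of }\mathcal O_\delta. \tag{18}
$$

*Classification.* Let $\mu_a,\mu_b$ be indistinguishable. The characteristic function of $(\xi_0,\dots,\xi_T)$ does not vanish near the origin. The two laws of the bounded vector $(h(X_{j\delta}))_{j\le T}$ therefore have the same characteristic function near the origin, and the same moments. Thus $\mu_a$ and $\mu_b$ agree on $\mathcal O_\delta$. By (18), they have the same image in $\mathbb T^n/G$. The converse follows from Lemma 1.2.

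Finally, the words depend continuously on $(\Sigma,\delta)$, so the set of pairs for which $\mathcal O_\delta$ is dense in $\mathcal H$ is Borel. Almost every $Q$ is generic, and Fubini's theorem shows that this set has full measure. ∎

## IV. Measuring Distinguishability

In [1], distinguishability is quantified by the maximum mean discrepancy (MMD) between output laws. It is the largest difference of expectations over the unit ball of a reproducing kernel Hilbert space (RKHS) [14]. We now determine its size for a Gaussian kernel of any fixed width.

**Theorem 2.** Let Assumption 1 hold, and suppose that $G$ contains no reflection. For almost every $(\Sigma,\delta)$, there is a $T_0$ with the following property. For each $T\ge T_0$, there are $C_1,C_2>0$ such that, for all $x,x'\in\mathbb T^n$,
$$
C_1\operatorname{dist}(x-x',K)\le\operatorname{MMD}\big[\mathbb P_x^T,\mathbb P_{x'}^T\big]\le C_2\operatorname{dist}(x-x',K).
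$$

Up to constants, an MMD heat map is thus a map of the distance to the class of its reference point. By [1, Corollary 2], the kernel test needs $O(\operatorname{dist}(x-x',K)^{-2})$ trajectories to reach fixed error probabilities.

*Proof.* For a given $T$, let $D$ be a closed ball containing all values of $Z=(h(X_{j\delta}))_{j\le T}$. Drive two solutions by the same Brownian motion. Grönwall's inequality and $K$-invariance give
$$
|\mathbb E_xp(Z)-\mathbb E_{x'}p(Z)|\le C_T\|p\|_{C^1(D)}\operatorname{dist}(x-x',K) \tag{19}
$$
for $p\in C^1(D)$. For $\varphi$ in the RKHS, set $\tilde\varphi(y)=\mathbb E\varphi(y+(\xi_0,\dots,\xi_T))$. These functions are uniformly bounded in $C^1$ when $\varphi$ ranges over the unit ball. This proves the upper bound.

Choose a smooth embedding of the compact manifold $\mathbb T^n/K$ in a Euclidean space. By (18), its components can be approximated in $C^1$ by elements of $\mathcal O_\delta$. We obtain a $T_0$, a constant $C>0$ and real polynomials $p_1,\dots,p_r$ in the first $T_0+1$ outputs such that
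$$
\sum_i|\mathbb E_xp_i(Z)-\mathbb E_{x'}p_i(Z)|\ge C\operatorname{dist}(x-x',K). \tag{20}
$$

Fix $T\geq T_0$. The functions $\tilde\varphi$ are dense in $C^1(D)$. Indeed, a functional that annihilates them is a compactly supported distribution whose convolution with the noise law and a Gaussian vanishes. Its Fourier transform is entire and vanishes near the real origin, so the functional is zero.

By (19), we may therefore replace each $p_i$ in (20) by some $\tilde\varphi_i$, at the cost of halving $C$. The left side is then at most $\sum_i\|\varphi_i\|_{\mathrm{RKHS}}$ times the MMD. ∎

## V. Examples

We first apply the criterion to a network. We then show that the exceptional set in Theorem 1 cannot be removed, even for nominally observable systems.

### A. Analyzing a Sensor Configuration

Consider a Kuramoto network in which one phase is measured:
$$
f_i(x)=\omega_i+\sum_{j\ne i}a_{ij}\sin(x_j-x_i-\alpha_{ij}),\qquad h(x)=(\cos x_1,\sin x_1).
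$$
Draw an edge $j\to i$ when $a_{ij}\ne0$, and let $u_i$ denote the unit vectors. A saturated subgroup contains $u_1$. If it contains $u_i$, it also contains $u_j-u_i$ for each edge $j\to i$. Conversely, the unit vectors of the nodes with a path to node $1$ generate a saturated subgroup, which is therefore $\Lambda$. No reflection preserves $h$.

For almost every $(\Sigma,\delta)$, the network is thus distributionally observable if and only if every node has a directed path to node $1$. This holds for *every* choice of frequencies, couplings and phase lags.

The corresponding graphical test for deterministic networks can fail because of symmetry [7]. For instance, with at least three identical, all-to-all coupled oscillators, exchanging two hidden oscillators leaves the nominal output unchanged. This symmetry survives isotropic noise of any intensity, but not a generic covariance.

### B. Noise That Destroys Observability

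The following system is obtained by a Doob transform of a quasi-exactly solvable operator, in the sense of [15]. On $\mathbb T^2$, with coordinates $(r,\theta)$, set
$$
u=\theta-r,\qquad \psi=2+\cos u,\qquad b=3\psi-\tfrac43\sin u,
$$
and take
$$
f=\Big(\frac{2\sin u}{\psi},\ b-\frac{2\sin u}{\psi}\Big),\qquad h=(\cos r,\sin r).
$$

**Proposition 2.** This system is nominally observable. For $\Sigma=2I$, it is not distributionally observable for any $\delta$.

*Proof.* Along nominal trajectories,
$$
\dot u=6+3\cos u-\tfrac43\sin u-\frac{4\sin u}{2+\cos u}\ge6-\frac{\sqrt{97}}3-\frac4{\sqrt3}>0.
$$
The output determines $r$ and $\dot r=2\sin u/(2+\cos u)$. The latter attains its maximum exactly once per turn of $u$. The first time at which it does so determines $u(0)$, and hence the initial state.

For $\Sigma=2I$, the generator is $L=\Delta+2\psi^{-1}\nabla\psi\cdot\nabla+b\,\partial_\theta$. Direct calculation gives $\Delta\psi+b\,\partial_\theta\psi=(\partial_\theta b+\frac23)\psi$, so
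$$
\psi L(g/\psi)=\Delta g+b\,\partial_\theta g-(\partial_\theta b)g-\tfrac23g.
$$
Let $\mathcal S\subset L^2$ be the closed space of functions $g_0(r)+g_1(r)\cos\theta+g_2(r)\sin\theta$. It contains $\psi$ and $b$. For $g\in\mathcal S$, the second harmonics in $b\,\partial_\theta g-(\partial_\theta b)g$ cancel. The resolvent of $\Delta$ also preserves $\mathcal S$.

By a Neumann series, $\psi^{-1}\mathcal S$ is invariant under the resolvent of $L$, and hence under its semigroup. It contains $1$ and is invariant under the components of $h$, so it contains $\mathcal O_\delta$. The two probability densities proportional to $\psi\,(1\pm\cos2\theta)$ agree on $\psi^{-1}\mathcal S$. They therefore give the same law to the bounded vector $(h(X_{j\delta}))_{j\le T}$ for every $T$, and are indistinguishable. ∎

## VI. Conclusion and Outlook

We have classified the indistinguishable initial distributions of nonlinear systems on the torus under Assumption 1, for almost every additive Brownian noise and sampling period. The only obstruction is an explicit group of translations and point reflections, whose dimension is given by a Kalman rank condition. For these parameters, noise never destroys observability, and pairwise distinguishability of states implies observability of all distributions. Without reflections, the MMD between states over a sufficiently long fixed horizon is comparable to the distance between their classes.

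Three cases remain open. First, the zero–one law uses a discrete spectrum, so the proof does not cover $\mathbb R^n$ or the Duffing oscillator of [1]. Second, it does not cover degenerate noise. Third, we do not know whether nominal observability implies distributional observability for almost every intensity when the shape of the covariance is prescribed, as it is for isotropic noise.

## References

[1] P.-F. Massiani, M. Buisson-Fenet, F. Solowjow, F. Di Meglio, and S. Trimpe, "Data-driven observability analysis for nonlinear stochastic systems," arXiv:2302.11979, 2023.

[2] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, vol. 145, pp. 35–74, 2009.

[3] J. W. Kim and P. G. Mehta, "Duality for nonlinear filtering I: Observability," arXiv:2208.06586, 2022.

[4] N. D. Powel and K. A. Morgansen, "Empirical observability Gramian for stochastic observability of nonlinear systems," arXiv:2006.07451, 2020.

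[5] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, pp. 728–740, 1977.

[6] Z. Sun and S. S. Ge, *Switched Linear Systems: Control and Design*. Springer, 2005.

[7] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Observability of complex systems," *Proc. Natl. Acad. Sci. USA*, vol. 110, pp. 2460–2465, 2013.

[8] A. Mesbahi, J. Bu, and M. Mesbahi, "Nonlinear observability via Koopman analysis: Characterizing the role of symmetry," arXiv:1904.08449, 2019.

[9] P. Mason and M. Sigalotti, "Generic controllability properties for the bilinear Schrödinger equation," *Comm. Partial Differential Equations*, vol. 35, pp. 685–706, 2010.

[10] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital. (4)*, vol. 1, pp. 427–429, 1968.

[11] M. Joannides and F. LeGland, "Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation," in *Proc. IEEE Conf. Decision and Control*, 1997.

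[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[13] I. C. Gohberg and M. G. Kreĭn, *Introduction to the Theory of Linear Nonselfadjoint Operators*. Amer. Math. Soc., 1969.

[14] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, pp. 723–773, 2012.

[15] A. V. Turbiner, "Quasi-exactly-solvable problems and sl(2) algebra," *Comm. Math. Phys.*, vol. 118, pp. 467–474, 1988.
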